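# A Short Proof of the Marginal Likelihood Bounds on Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear dynamical system with redundant hidden states is a singular model, and its marginal likelihood is governed by the poles of a zeta function. For white noise data, Naito and Yamazaki derived poles that bound the free energy in all dimensions. Their proof expands the Kalman filter recursions and applies blow-ups in several parameter areas. The present paper obtains the same poles and orders from one Gaussian formula and one product of two elementary integrals. As a supplement, the largest pole and its order are determined exactly, which shows when the bounds are attained.

**key words:** *Bayesian learning, linear dynamical systems, zeta function, learning coefficient*

## 1. Introduction

Linear dynamical systems (LDS) describe a time series as noisy observations of a hidden state. The dimension of the state is often selected by the marginal likelihood. When this dimension is larger than necessary, the parameter is not identifiable, and the asymptotic marginal likelihood is determined by the largest pole of a zeta function [1], [2]. This pole has been computed for models such as reduced rank regression [3], [4] and factor analysis [5].

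For LDS, Naito and Yamazaki studied first the scalar model [6] and then general dimensions [7]. The main results of [7] are bounds for a free initial state and for a zero initial state. We know of no proof other than the original one.

The present paper gives a shorter proof based on two observations. First, the whole observed sequence is a single Gaussian vector, so the Kullback information can be written without filtering. Second, it is bounded by a function of the output matrix times a function of the other parameters, and the zeta function of this product factorizes. Comparison and factorization are standard devices [2], [8], and we prove the instance that we need. The scaling weights are those of the blow-ups in [7].

Section 2 fixes the framework, and Sect. 3 states the results. The complete proof of the two theorems of [7] is in Sects. 4.1–4.3. Sections 4.4 and 4.5 give exact values and are not needed for that proof. Discussions and conclusions follow in Sects. 5 and 6.

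## 2. Bayesian Learning and the Zeta Function

Let $X_1,\dots,X_n$ be independent samples from $P_0(X)$. For a model $P(X|\omega)$ and a prior $\varphi(\omega)$, the free energy, the Kullback information and the zeta function are

$$F(n)=-E\Big[\ln\int\prod_{i=1}^n\frac{P(X_i|\omega)}{P_0(X_i)}\,\varphi(\omega)d\omega\Big],$$

$$H(\omega)=\int P_0(X)\ln\frac{P_0(X)}{P(X|\omega)}dX,\qquad \zeta(z)=\int H(\omega)^z\varphi(\omega)d\omega .$$

We write $f\lesssim g$ if $f\le Kg$ for a constant $K$, and $f\asymp g$ if also $g\lesssim f$. All norms are Euclidean (Frobenius).

The conditions on the prior are implicit in [7], and we adopt the usual ones. The prior is a smooth function restricted to a compact set defined by analytic inequalities. The origin is an interior point of this set, and $\varphi(0)>0$. Section 5 relaxes these conditions.

For analytic $H$, the function $\zeta$ continues meromorphically, and its poles are negative and rational [9]. Let $-\lambda_1$ be the largest pole and $m_1$ its order. For real $s$, the integral $\int H^{-s}\varphi\,d\omega$ converges exactly when $s<\lambda_1$, and

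$$\int H^{-s}\varphi\,d\omega\asymp(\lambda_1-s)^{-m_1}\qquad(s\uparrow\lambda_1). \tag{1}$$

The statistical meaning of this pair comes from Watanabe's expansion $F(n)=\lambda_1\ln n-(m_1-1)\ln\ln n+O(1)$ [1], [2]. The same pair governs the generalization error $F(n+1)-F(n)$.

The poles in [7] are computed after restricting the parameter area and replacing $H$ with a larger function. They serve as bounds on $(\lambda_1,m_1)$; see Sects. 4.1, 4.2 and 5 there. The following definition records both properties.

**Definition 1:** A pair $(\lambda,m)$ is a *bounding pole* if the following hold.

- (a) There are an area $W$ and a polynomial $H_u\ge H$ on $W$ such that the largest pole of $\zeta_u(z)=\int_WH_u^z\,d\omega$ is $-\lambda$, with order exactly $m$.
- (b) Either $\lambda_1<\lambda$, or $\lambda_1=\lambda$ and $m_1\ge m$.

By Watanabe's expansion, (b) is equivalent to

$$F(n)\le\lambda\ln n-(m-1)\ln\ln n+O(1). \tag{2}$$

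The theorems of [7] cannot instead be read as giving exact pole orders of $\zeta$ itself. Section 5 shows that this reading fails already for the scalar model.

## 3. Analysis of the Singularities

### 3.1 Formulation of the Model

The hidden state $z_t\in\mathbf R^q$ and the output $x_t\in\mathbf R^p$ obey

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+v_t, \tag{3}$$

where $A,D\in\mathbf R^{q\times q}$, $C\in\mathbf R^{p\times q}$, and all $w_t,v_t$ are independent standard normal vectors. A sample is $X=(x_1,\dots,x_T)$ with fixed $T\ge2$. The parameter is $\omega=(A,C,D,z_1)$, or $\omega=(A,C,D)$ when $z_1=0$ is given. The true distribution is $P_0=\mathcal N(0,I_{pT})$.

### 3.2 The Main Results

The first three statements are those of [7], with the same numbering.

**Theorem 1:** When $z_1$ is a parameter, the following pair is a bounding pole:

$$\lambda=\frac q2\min\Big\{p,\frac32q+1\Big\},\qquad m=\begin{cases}2&(p=\frac32q+1),\\1&(\text{otherwise}).\end{cases}$$

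**Theorem 2:** When $z_1=0$, the following pair is a bounding pole:

$$\lambda=\frac q4\min\{p,q\},\qquad m=\begin{cases}2&(p=q),\\1&(\text{otherwise}).\end{cases}$$

**Corollary 1:** When $z_1=0$ and $p=q=1$, it holds that $\lambda_1=1/4$ and $m_1=2$.

The next statement is a supplement that we have not found in the literature. Its condition on $T$ is weaker than the condition $T>\dim\omega$ of [7].

**Theorem 3:** Let $T>q$. When $z_1$ is a parameter,

$$\lambda_1=\frac q4\min\{p+1,q+2\},\qquad m_1=\begin{cases}q+1&(p=1\text{ or }p=q+1),\\1&(\text{otherwise}).\end{cases}$$

When $z_1=0$,

$$\lambda_1=\frac q4\min\{p,q\},\qquad m_1=\begin{cases}q+1&(p=q),\\1&(\text{otherwise}).\end{cases}$$

## 4. Proofs of the Results

### 4.1 Basic Lemmas

**Lemma 1:** On every bounded parameter set,

$$H\asymp\sum_{i=0}^{T-1}\|CA^iz_1\|^2+\sum_{i=0}^{T-2}\|CA^iD\|^4\lesssim\|C\|^2\|z_1\|^2+\|C\|^4\|D\|^4. \tag{4}$$

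**Proof:** Solving Eq. (3) gives

$$x_t=CA^{t-1}z_1+\sum_{j=1}^{t-1}CA^{t-1-j}Dw_j+v_t .$$

Thus $X\sim\mathcal N(\mu,I+MM^\top)$, where $\mu$ has the blocks $CA^{t-1}z_1$, and $M$ has the blocks $CA^{t-1-j}D$ for $j<t$ and zero blocks elsewhere. Let $\sigma_i\ge0$ be the eigenvalues of $MM^\top$. The Kullback information between normal distributions is given by

$$2H=\mu^\top(I+MM^\top)^{-1}\mu+\sum_i\Big[\ln(1+\sigma_i)-\frac{\sigma_i}{1+\sigma_i}\Big].$$

Since the $\sigma_i$ are bounded, the first term is $\asymp\|\mu\|^2$, and the bracket equals $\int_0^{\sigma_i}u(1+u)^{-2}du\asymp\sigma_i^2$. Finally, $\sum_i\sigma_i^2\asymp(\sum_i\sigma_i)^2=\|M\|^4$. Hence $H\asymp\|\mu\|^2+\|M\|^4$, which gives Eq. (4). **(End of Proof)**

**Lemma 2:** Let $\varphi\gtrsim1$ on a product area $W=W'\times W''$. Let $f:W'\to[0,\delta]$ and $g:W''\to[0,\delta]$ be polynomials such that

$$\mathrm{vol}\{f\le u\}=\alpha u^a,\qquad\mathrm{vol}\{g\le u\}=\beta u^b\qquad(0\le u\le\delta),$$

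where all constants are positive. If $H\le Kfg$ on $W$, then $\lambda=\min\{a,b\}$ is a bounding pole, with $m=2$ if $a=b$ and $m=1$ otherwise.

**Proof:** Put $H_u=Kfg$. By Fubini's theorem, for $\mathrm{Re}\,z>-\lambda$,

$$\zeta_u(z)=K^z\int_0^\delta\alpha a\,u^{z+a-1}du\int_0^\delta\beta b\,u^{z+b-1}du=\frac{\alpha\beta ab\,K^z\delta^{2z+a+b}}{(z+a)(z+b)}. \tag{5}$$

This proves (a). As $s\uparrow\lambda$, we have $\int H^{-s}\varphi\,d\omega\gtrsim\zeta_u(-s)\asymp(\lambda-s)^{-m}$. The left side is therefore unbounded, so $\lambda_1\le\lambda$. If $\lambda_1=\lambda$, Eq. (1) gives $m_1\ge m$. This proves (b). **(End of Proof)**

### 4.2 Proof of Theorem 1

Put

$$f=\|C\|^2,\qquad g=\|A\|^2+\|z_1\|^2+\|D\|^4,$$

and let $W=\{f\le\delta\}\times\{g\le\delta\}$ with small $\delta$. On $W$ we have $\varphi\gtrsim1$, and $H\lesssim fg$ by Eq. (4). The sets $\{f\le u\}$ and $\{g\le u\}$ are obtained from those with $u=1$ by multiplying $C,A,z_1$ by $u^{1/2}$ and $D$ by $u^{1/4}$. Therefore Lemma 2 applies with

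$$a=\frac{pq}2,\qquad b=\frac{q^2}2+\frac q2+\frac{q^2}4=\frac q2\Big(\frac32q+1\Big).$$

**(End of Proof)**

### 4.3 Proof of Theorem 2

Put $f=\|C\|^4$ on $W'=\{C:\|C\|^4\le\delta\}$, and $g=\|D\|^4$ on $W''=\{(A,D):\|A\|\le\delta,\ \|D\|^4\le\delta\}$, with small $\delta$. Since $z_1=0$, Eq. (4) gives $H\lesssim fg$. Lemma 2 applies with $a=pq/4$ and $b=q^2/4$. **(End of Proof)**

### 4.4 Proof of Corollary 1

For scalars $C=c$ and $D=d$, Eq. (4) gives $H\asymp c^4d^4$. The support of the prior is bounded, and $\varphi\gtrsim1$ near the origin. Hence, as $s\uparrow1/4$,

$$\zeta(-s)\asymp\Big(\int_0^1c^{-4s}dc\Big)^2=(1-4s)^{-2}.$$

**(End of Proof)**

### 4.5 Proof of Theorem 3

We show that, in terms of volume, $k$ hidden states behave like $k$ independent scalar states. The induction uses the orthogonal staircase reduction of system theory [10], together with invariance of the measure, as in the tridiagonalization of random matrices [11]. A related volume computation for reduced rank regression, based on singular values, is in [4, Sect. 4.4].

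Fix $p$ and $r$. For $\varepsilon\in(0,\infty)^r$, put

$$\psi(\varepsilon)=\prod_{l=1}^r\min\{1,\varepsilon_l\},\qquad J(\varepsilon)=\int_0^1\rho^{p-1}\psi(\varepsilon/\rho)\,d\rho .$$

For $0<\kappa\le1$, substitution gives $\kappa^pJ(\varepsilon/\kappa)=\int_0^\kappa\rho^{p-1}\psi(\varepsilon/\rho)d\rho$. Together with monotonicity, this yields

$$J(\varepsilon)\le J(\varepsilon/\kappa)\le\kappa^{-p}J(\varepsilon). \tag{6}$$

In particular, a constant factor in $\varepsilon$ changes $J$ by a bounded factor.

Let $\Omega_k$ be the set of $(A,C,B)\in\mathbf R^{k\times k}\times\mathbf R^{p\times k}\times\mathbf R^{k\times r}$ such that $A$, each row of $C$, and each column $b_l$ of $B$ have norm at most one. Let $U_k(\varepsilon)$ be the volume of the part of $\Omega_k$ where

$$\|CA^ib_l\|\le\varepsilon_l\qquad(0\le i<k,\ 1\le l\le r). \tag{7}$$

**Lemma 3:** It holds that $U_k(\varepsilon)\asymp J(\varepsilon)^k$, uniformly in $\varepsilon$.

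**Proof:** *Lower bound.* Restrict $A$ to a small ball around a diagonal matrix with distinct entries and norm less than one. There $A=S\Lambda S^{-1}$, where $\Lambda$ is real and diagonal, and $S,S^{-1}$ are uniformly bounded. For fixed $A$, take as coordinates the columns $c_j$ of $CS$ and the entries $y_{jl}$ of $S^{-1}B$. The Jacobian is $\asymp1$, and

$$CA^ib_l=\sum_{j=1}^k\Lambda_{jj}^i\,c_jy_{jl}.$$

For a small constant $\kappa$, the conditions $\|c_j\|\le\kappa$ and $|y_{jl}|\le\kappa\min\{1,\varepsilon_l/\|c_j\|\}$ imply Eq. (7) and membership in $\Omega_k$. By polar coordinates and Eq. (6), each $j$ contributes a volume $\asymp J(\varepsilon)$.

*Upper bound.* We use induction on $k$, starting from $U_0=1$. At the cost of a factor $p$, assume that the first row of $C$ is the longest, and let $\rho$ be its length. For orthogonal $Q$, the map $(A,C,B)\mapsto(QAQ^\top,CQ^\top,QB)$ preserves volume, $\Omega_k$ and Eq. (7). After taking polar coordinates for the first row, we may therefore write

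$$C=\rho\begin{pmatrix}1&0\\ \eta&N\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A'\end{pmatrix},$$

where $A_{11}$ is a scalar and the rows of $(\eta\ \ N)$ have norm at most one. The polar coordinates and the scaling of the other rows give the Jacobian factor $\rho^{k-1}\rho^{(p-1)k}=\rho^{pk-1}$.

Let $C'$ be the $p\times(k-1)$ matrix formed by placing $A_{12}$ above $N$. Let $B'$, with columns $b_l'$, be $B$ without its first row. Then $(A',C',B')\in\Omega_{k-1}$.

Fix $l$, put $e=\varepsilon_l/\rho$, and split $A^ib_l$ into its first entry $\xi_i$ and the remaining vector $y_i$. Equation (7) gives $|\xi_i|\le e$ and $\|Ny_i\|\lesssim e$ for $i<k$. Moreover,

$$\xi_{i+1}=A_{11}\xi_i+A_{12}y_i,\qquad y_{i+1}=A_{21}\xi_i+A'y_i .$$

For $i<k-1$, the first identity gives $|A_{12}y_i|\lesssim e$, and hence $\|C'y_i\|\lesssim e$. Iterating the second gives $\|y_i-(A')^ib'_l\|\lesssim e$. Thus $\|C'(A')^ib'_l\|\le K\varepsilon_l/\rho$ for $i<k-1$, with a constant $K$.

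The first entry of $b_l$ satisfies $|\xi_0|\le\min\{1,\varepsilon_l/\rho\}$. The remaining variables $A_{11},A_{21},\eta$ range over a bounded set. By the induction hypothesis and Eq. (6),

$$\begin{aligned}U_k(\varepsilon)&\lesssim\int_0^1\rho^{pk-1}\psi(\varepsilon/\rho)\,U_{k-1}(K\varepsilon/\rho)\,d\rho\\&\lesssim\int_0^1\rho^{p-1}\psi(\varepsilon/\rho)\big[\rho^pJ(\varepsilon/\rho)\big]^{k-1}d\rho\le J(\varepsilon)^k .\end{aligned}$$

**(End of Proof)**

We now prove Theorem 3. Let $V(u)=\int_{H\le u}\varphi\,d\omega$ and $\tau=u^{1/4}$. When $z_1$ is a parameter, take $B=(z_1\ D)$, $r=q+1$ and $\varepsilon=(\tau^2,\tau,\dots,\tau)$. When $z_1=0$, take $B=D$, $r=q$ and $\varepsilon=(\tau,\dots,\tau)$.

Since $T>q$, both sums in Eq. (4) contain all terms with $i<q$. By the Cayley–Hamilton theorem, these terms dominate the others on bounded sets. The prior lies between positive multiples of the indicator functions of two dilates of $\Omega_q$, and dilation by $R$ multiplies $CA^ib_l$ by $R^{i+2}$. Lemma 3 and Eq. (6) therefore give

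$$V(u)\asymp J(\varepsilon)^q .$$

Let $\tau\to0$. When $z_1$ is a parameter,

$$J(\varepsilon)=\frac{\tau^{2p}}p+\tau^2\int_{\tau^2}^\tau\rho^{p-2}d\rho+\tau^{q+2}\int_\tau^1\rho^{p-q-2}d\rho .$$

This is $\asymp\tau^{\min\{p+1,q+2\}}$, with an extra factor $\ln(1/\tau)$ exactly when $p=1$ or $p=q+1$. When $z_1=0$,

$$J(\varepsilon)=\frac{\tau^p}p+\tau^q\int_\tau^1\rho^{p-q-1}d\rho .$$

This is $\asymp\tau^{\min\{p,q\}}$, with an extra factor $\ln(1/\tau)$ exactly when $p=q$.

In both cases $V(u)\asymp u^{\lambda_*}(\ln(1/u))^{m_*-1}$, where $(\lambda_*,m_*)$ is the pair stated in the theorem. Hence

$$\int H^{-s}\varphi\,d\omega=s\int_0^\infty u^{-s-1}V(u)\,du\asymp(\lambda_*-s)^{-m_*}\qquad(s\uparrow\lambda_*),$$

and Eq. (1) gives $(\lambda_1,m_1)=(\lambda_*,m_*)$. **(End of Proof)**

## 5. Discussions

First, we compare the two proofs. For each theorem, [7] follows the parameters through the Kalman filter, expands a matrix function, and blows up two restricted areas. Lemma 1 replaces the recursions and expansions, and Eq. (5) replaces all four blow-ups. Equation (5) also justifies the order two. In [7], this order is inferred from the coincidence of poles found in two areas. Coincidence alone is not sufficient, since a sum of functions with simple poles has no double pole. In Eq. (5) the two factors are multiplied.

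Second, the bound (2) follows from our argument even without Watanabe's expansion. In Lemma 2, assume $a\le b$ by symmetry, and put $W_n=\{\omega\in W:fg\le1/n\}$. For large $n$, its prior mass $\pi_n$ satisfies

$$\pi_n\gtrsim\int_{1/(n\delta)}^\delta(nu)^{-a}u^{b-1}du\asymp n^{-\lambda}(\ln n)^{m-1}.$$

Restricting the integral in $F(n)$ to $W_n$ and applying Jensen's inequality gives

$$F(n)\le-\ln\pi_n+n\sup_{W_n}H\le-\ln\pi_n+K,$$

which is Eq. (2). We may also replace $\|A\|$ with $\|A-A_0\|$ in Sects. 4.2 and 4.3. Thus both free energy bounds hold for every prior that has a positive lower bound near some point $(A_0,0,0,0)$. This includes Gaussian priors.

Third, we explain why the theorems must be read as bounds. Let $p=q=1$, with $z_1$ a parameter. Equation (4) gives $H\asymp c^2z_1^2+c^4d^4$. Hence $H\gtrsim c^2z_1^2$ on the support of the prior, and the reverse inequality holds where $|c|\le|z_1|$. By symmetry, this region carries half of the integral of $|cz_1|^{-2s}$ over a square centered at the origin. Therefore $\zeta(-s)\asymp(1-2s)^{-2}$. The pole of $\zeta$ at $-1/2$ is double, whereas Theorem 1 has $m=1$.

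Last, we relate the bounding poles to the poles of $\zeta$ itself when $T>q$. By Theorem 3, the position in Theorem 2 is always that of the largest pole, although the order is larger than two when $p=q\ge2$. The position in Theorem 1 is that of the largest pole only when $p=1$.

For $p\ge2$, we do not claim that the position in Theorem 1 is a pole of $\zeta$ for every prior, and the comparison argument of [7] does not show this either. It is a pole after an arbitrarily small change of the prior, as follows.

- Near a point where $C=0$ and $z_1,Az_1,\dots,A^{q-1}z_1$ are linearly independent, Eq. (4) gives $H\asymp\|C\|^2$. For a bump function $\chi$ there, the largest pole of $\int H^z\chi\,d\omega$ is $-pq/2$.
- Near a point where $D=0$, $z_1=0$ and $(C,A)$ is observable, Eq. (4) gives $H\asymp\|z_1\|^2+\|D\|^4$. Let $\chi$ be a bump function there multiplied by $\|D\|^{2q^2}$. The scaling of Sect. 4.2 shows that the largest pole is $-(q/2+3q^2/4)$.

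For the appropriate $\chi$, linearity shows that the prior proportional to $\varphi+\theta\chi$ gives a pole at $-\lambda$ for all $\theta>0$ with at most one exception.

## 6. Conclusions

The bounds of Naito and Yamazaki, including the cases of order two, follow from the joint Gaussian law of the observations and a zeta function that factorizes. The same estimate of the Kullback information, combined with an induction on the state dimension, determines the largest pole and its order. As in [7], the true model has no hidden state. The case of a true model with nontrivial dynamics is not treated here.

## References

[1] S. Watanabe, "Algebraic analysis for nonidentifiable learning machines," Neural Comput., vol.13, no.4, pp.899–933, 2001.

[2] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[3] M. Aoyagi and S. Watanabe, "Stochastic complexities of reduced rank regression in Bayesian estimation," Neural Netw., vol.18, pp.924–933, 2005.

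[4] Z. Treisman, "Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression," arXiv:2612.21638, 2026.

[5] M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant, and D. Windisch, "Singular learning theory for factor analysis," arXiv:2511.15419, 2025.

[6] T. Naito and K. Yamazaki, "A study on Bayesian learning of one-dimensional linear dynamical systems," Lecture Notes Comput. Sci., vol.5863, pp.110–117, Springer, 2009.

[7] T. Naito and K. Yamazaki, "Asymptotic marginal likelihood on linear dynamical systems," IEICE Trans. Inf. & Syst., vol.E97-D, no.4, 2014. DOI: 10.1587/transinf.E97.D.884.

[8] S. Lin, "Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals," arXiv:1003.5338.

[9] M.F. Atiyah, "Resolution of singularities and division of distributions," Comm. Pure Appl. Math., vol.23, pp.145–150, 1970.

[10] P. Van Dooren, "The generalized eigenstructure problem in linear system theory," IEEE Trans. Autom. Control, vol.AC-26, no.1, pp.111–129, 1981.

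[11] H.F. Trotter, "Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö," Adv. Math., vol.54, pp.67–82, 1984.
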